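# The Berry-Esséen bounds for φ-mixing sequences with finite third moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be centered random variables with finite third moments and mixing coefficients $\varphi(k)\le Ak^{-a}$, where $a>1/2$. Let $\sigma^2>0$ be the variance of their sum. We prove the Berry-Esséen bound $C\lambda/\sigma$ under a local moment condition: on every interval $I$ of indices, the third absolute moments add up to at most $\lambda\max(\sigma_I^2,\lambda^2)$, where $\sigma_I^2$ is the variance of the sum over $I$. Under the same mixing condition, we obtain the rate $O(n^{-1/2})$ for stationary sequences with a finite third moment and unbounded variances of partial sums. We also obtain $O((nh_n)^{-1/2})$ for kernel density estimators with a bounded kernel and a nondegenerate variance. In contrast to the independent case, $\lambda/\sigma$ cannot be replaced by the Lyapunov ratio $L$. The worst-case error is $L^{2a/(2a+1)+o(1)}$, although it is $O(L)$ for test functions with a bounded third derivative. No rate of φ-mixing short of $m$-dependence gives the Berry-Esséen bound $O(L)$.

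**MSC:** 60F05; 62G07

**Keywords:** Berry-Esséen bound; φ-mixing sequence; Lyapunov ratio; kernel density estimation

## 1 Introduction

Confidence intervals based on a kernel density estimator rest on the normal approximation of a sum whose terms change with the sample size. One therefore needs bounds that are explicit in the moments of the terms. For centered $X_1,\dots,X_n$, put $S=\sum_iX_i$ and $\sigma^2=\operatorname{Var}S$. Let $\Phi$ be the standard normal distribution function and, when $\sigma>0$, let

$$\Delta=\sup_x|P(S\le\sigma x)-\Phi(x)|,\qquad L=\sigma^{-3}\sum_iE|X_i|^3.$$

For independent variables there are two classical bounds. Berry [1] gave $\Delta\le C\lambda/\sigma$ when $E|X_i|^3\le\lambda EX_i^2$ for every $i$, and Esséen [2] gave the stronger $\Delta\le CL$. Either one yields the rate $(nh_n)^{-1/2}$ for a kernel density estimator with bandwidth $h_n$. In this paper, we ask which of the two survives under φ-mixing.

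With $\mathcal F_j=\sigma(X_i,i\le j)$, the mixing coefficients are

$$\varphi(k)=\sup_j\ \sup\bigl\{|P(B\mid B')-P(B)|:\ B'\in\mathcal F_j,\ P(B')>0,\ B\in\sigma(X_i,i\ge j+k)\bigr\}.$$

Yang and Hu [3] studied the kernel density estimator of an identically distributed sample with $\varphi(k)=O(k^{-18/5})$. They replaced big blocks by independent copies, applied Esséen's bound to the copies, and obtained the rate $n^{-1/6}\log n\log\log n$. For stationary sequences with a third moment and exponential mixing, Tikhomirov [4] obtained $n^{-1/2}$ up to a logarithmic factor. Rio [5] reached $n^{-1/2}$ for bounded stationary sequences with $\sum k\varphi(k)<\infty$. More recently, Williams and Hafouta [6] treated statistics of non-stationary, polynomially φ-mixing sequences with the loss of a small power of $n$. Hafouta and Leppänen [7] obtained optimal Wasserstein rates for bounded sequences with $\sum k^2\varphi(k)<\infty$. As far as we know, the rate $n^{-1/2}$ under a third moment alone has remained open even for stationary sequences with exponentially decreasing $\varphi(k)$.

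Assume that $\varphi(k)\le Ak^{-a}$ with $a>1/2$. We show that Berry's bound survives and that Esséen's bound does not.

* Under the local moment condition $(A_2)$ of Section 2, $\Delta\le C\lambda/\sigma$ (Theorem 3.2). Neither stationarity nor boundedness is needed. This gives $n^{-1/2}$ for nondegenerate stationary sequences with a third moment, and it improves the rate in Theorem 3.1 of [3] to $(nh_n)^{-1/2}$.
* In terms of $L$ alone, the error is $O(L)$ for test functions with a bounded third derivative (Theorem 3.1). For $\Delta$, the sharp exponent of $L$ is $2a/(2a+1)$ (Theorems 3.3 and 3.4).
* A restriction on the size of the coefficients $\varphi(k)$ implies $\Delta\le CL$ only if it forces $m$-dependence (Theorem 3.4).

For other kinds of dependence, see Shergin [8] and Chen and Shao [9] on $m$-dependent variables, and Jirak [10] on weakly dependent functions of independent innovations. Kuffner *et al.* [11] treat kernel density estimators under exponential strong mixing.

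Our proofs use several known ideas. These are Gordin's martingale approximation [12], a dyadic treatment of conditional variances in the spirit of Dedecker *et al.* [13], and an expansion over gaps as in [4] and Götze and Hipp [14]. We also group terms according to variance as in Hafouta [15], and bound $\Delta$ in terms of itself as in Bolthausen [16] and [5]. The step that removes the logarithm is Step 3 in the proof of Theorem 3.2. There each frequency band is estimated using only a final segment of the sequence, and a chain of longer segments controls the large values of that segment's sum.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $a$, $A$ and auxiliary exponents such as $p,\eta,\varepsilon$, unless stated otherwise. The variable $Z$ is standard normal, and an interval is a finite set of consecutive integers.

## 2 Some assumptions and lemmas

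Let $X_1,\dots,X_n$ be centered with finite third moments, and put $X_i=0$ for all other $i\in\mathbb Z$. For an interval $I$, write

$$S_I=\sum_{i\in I}X_i,\quad \sigma_I^2=ES_I^2,\quad \Lambda_I=\sum_{i\in I}E|X_i|^3,\quad \chi_I(t)=Ee^{\mathrm itS_I},\quad \gamma_I(t)=e^{-\sigma_I^2t^2/2}.$$

The subscript is omitted when $I=[1,n]$. Also let $S_{i,k}=S_{(i,i+k]}$ and $E_i=E(\cdot\mid\mathcal F_i)$. We use two assumptions.

$(A_1)$ For some $A>0$ and $a>1/2$, $\varphi(k)\le Ak^{-a}$ for all $k\ge1$.

$(A_2)$ For some $\lambda>0$ and every interval $I$,
$$E\max_{i\in I}|X_i|^3\le\lambda\max(\sigma_I^2,\lambda^2).$$

Condition $(A_1)$ is preserved when we delete variables, apply a function to each variable, or sum over consecutive blocks. Condition $(A_2)$ holds if $\Lambda_I\le\lambda\max(\sigma_I^2,\lambda^2)$ for all $I$, and hence for uncorrelated variables that satisfy Berry's condition. It also holds if $|X_i|\le\lambda$ for all $i$.

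In place of stationarity we use the norms

$$[\![W_i]\!]_p=\Bigl(\sum_{i\in\mathbb Z}E|W_i|^p\Bigr)^{1/p}.$$

They are invariant under shifts of $i$, satisfy Hölder's inequality, and do not increase under conditional expectations. Condition $(A_1)$ is assumed throughout this section.

**Lemma 2.1** (Serfling [17]) *If $W$ is real and $\sigma(X_i,i\ge j+q)$-measurable, and $1\le p\le\infty$, then*
$$\|E_jW-EW\|_p\le2\varphi(q)^{1-1/p}\|W\|_p.$$

Parts (i) and (ii) of the next lemma go back to Ibragimov [18], Peligrad [19] and Utev [20]. We include proofs of the forms that we need.

**Lemma 2.2** *Let $I$ be an interval.*

(i) $\sigma_I^2\le C\sum_{i\in I}EX_i^2$.

(ii) *For $p\ge2$, $E|S_I|^p\le C\bigl(\max_J\sigma_J^p+E\max_{i\in I}|X_i|^p\bigr)$, where $J$ runs over the subintervals of $I$.*

(iii) *If $|I|\le k$, $\Lambda_I\le ks^3$ and $\eta>0$, then*
$$\|S_I\|_3\le Cs\sqrt k,\qquad E|S_I|^3\mathbf 1\{|S_I|>sk^{1/2+\eta}\}\le Cks^3.$$

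*Proof* We may take $I=[1,n]$.

(i) Put $b_k=[\![S_{i,k}]\!]_2$ and $q=\lceil k^{1/4}\rceil$. Since $S_{i,2k}=S_{i,k}+S_{i+k+q,k}+S_{i+k,q}-S_{i+2k,q}$, Lemma 2.1 gives
$$b_{2k}\le(2+4\varphi(q)^{1/2})^{1/2}b_k+2qb_1.$$
Hence $b_k\le C\sqrt k\,b_1$ along the powers of 2. For $k\ge n$ we have $b_k^2\ge(k-n+1)\sigma^2$. Let $k\to\infty$.

(ii) Let $X^*=\max_i|X_i|$ and $\rho=5^{-p}/4$, and fix $m$ with $Am^{-a}\le\rho/2$. For $x\ge(2/\rho)^{1/2}\max_J\sigma_J$, we have $P(|S_{[j+m,n]}|>x\mid\mathcal F_j)\le\rho$ for every $j$.

Let $\tau$ be the first $j$ with $|S_{[1,j]}|>3x$. If $\tau<\infty$, $mX^*\le x$ and $|S_{[\tau+m,n]}|\le x$, then $x<|S|\le5x$. Therefore
$$P(|S|>5x)\le\rho P(\tau<\infty)+P(mX^*>x),$$
$$(1-\rho)P(\tau<\infty)\le P(|S|>x)+P(mX^*>x).$$
It follows that $P(|S|>5x)\le2\rho P(|S|>x)+2P(mX^*>x)$. Integration against $px^{p-1}dx$ proves (ii).

(iii) Take $s=1$. Then $\sum EX_i^2\le k$, and the first bound follows from (i) and (ii). Put $T=k^{1/2+\eta}$ and write $S=S'+S''$, where $S'$ is the centered sum of the $X_i\mathbf 1\{|X_i|\le T\}$. For $p\ge3$, (i) and (ii) give
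$$E|S'|^p\le C(k^{p/2}+kT^{p-3}),\qquad E|S''|^3\le C((k/T)^{3/2}+k)\le Ck.$$
Now use $|S|^3\mathbf 1\{|S|>T\}\le C(|S''|^3+T^{3-p}|S'|^p)$ with $\eta(p-3)\ge1/2$. □

**Lemma 2.3** *There is $u=u(a,A)\ge2$ with the following property. Suppose that $\|X_i\|_2\le1$ for all $i$, and that $[1,n]$ is divided into $N$ intervals, each with $\sigma_I\ge u$. Then $\sigma^2\ge N$.*

*Proof* Let $U,V$ be sums over successive intervals with $\|U\|_2,\|V\|_2\ge z\ge1$. Separate the first $q=\lceil\sqrt z\rceil$ terms of $V$. By Lemma 2.1,
$$|EUV|\le\|U\|_2\bigl(q+2\varphi(q)^{1/2}(\|V\|_2+q)\bigr)\le Cz^{-c}\|U\|_2\|V\|_2.$$
With these constants, define $z_0=u$ and $z_{l+1}^2=2(1-Cz_l^{-c})z_l^2$. If $u$ is large, then $z_l^2\ge(3/2)^lu^2$ and $\prod_l(1-Cz_l^{-c})\ge1/2$, so that $z_l^2\ge2^{l+1}$. By induction, the sum over any $2^l$ or more consecutive intervals has norm at least $z_l$. Take $l$ with $2^l\le N<2^{l+1}$. □

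**Lemma 2.4** *Let $\Lambda=1$ and $b=(\min(a,1)-1/2)/3$. For $q\ge0$ and $k,l\ge1$,*

$$[\![E_iS_{i+q,l}]\!]_3\le C(q+1)^{-2b},\tag{2.1}$$

$$[\![E_i(S_{i,k}S_{i+k,l})]\!]_{3/2}\le Ck^{1/2-b},\tag{2.2}$$

$$[\![E_iS_{i,k}^2-ES_{i,k}^2]\!]_{3/2}\le Ck^{1/2-b}.\tag{2.3}$$

*Proof* We may assume $a\le1$. Put $d=q+1$ and suppose first that $l\le d$. Let $V_i=S_{i+q,l}$ and $s_i^3=\Lambda_{(i+q,i+q+l]}/d$, so that $\sum_is_i^3\le1$. Split $V_i$ according to whether $|V_i|\le s_id^{1/2+b}$. Lemma 2.1 and Lemma 2.2(iii) give

$$\|E_iV_i\|_3\le Cs_i(d^{1/2+b-a}+d^{1/3-2a/3})\le Cs_id^{-2b},$$

$$\|E_iV_i^2-EV_i^2\|_{3/2}\le Cs_i^2(d^{1+2b-a}+d^{2/3-a/3})\le Cs_i^2d^{1/2-b}.\tag{2.4}$$

The first line proves (2.1) for $l\le d$. For general $l$, cut the interval into pieces starting at $i+2^jd$, $j\ge0$, and add the bounds.

Lemma 2.2(iii) also gives $[\![S_{i,k}]\!]_3\le C\sqrt k$. With $q=\lfloor\sqrt k\rfloor$,
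$$E_i(S_{i,k}S_{i+k,l})=E_i\bigl(S_{i,k-q}\,E_{i+k-q}S_{i+k,l}\bigr)+E_i\bigl(S_{i+k-q,q}\,E_{i+k}S_{i+k,l}\bigr).$$
By Hölder's inequality and (2.1), the left side of (2.2) is at most $C(\sqrt k\,q^{-2b}+\sqrt q)\le Ck^{1/2-b}$.

Finally, denote the left side of (2.3) by $y_k$. For $k\ge2$, take $q=\lceil k/2\rceil$ and expand $(S_{i,q}+S_{i+q,k-q})^2$. By (2.2) and (2.4), $y_k\le y_q+Ck^{1/2-b}$. Since $y_1\le2$, iteration proves (2.3). □

We next pass to the martingale $E_iS$. Put
$$m_i=E_iS_{i,n},\qquad D_{i,k}=E_{i+k}S-E_iS=S_{i,k}+m_{i+k}-m_i,$$
$$v_{i,k}=ED_{i,k}^2,\qquad w_{i,k}=E_iD_{i,k}^2-v_{i,k}.$$
Let $\mathcal G$ be the class of real $C^3$ functions with $|g'''|\le1$. Using a regular conditional distribution, define
$$R_{i,k}=\sup_{g\in\mathcal G}\Bigl|E_ig(D_{i,k})-Eg(v_{i,k}^{1/2}Z)-\tfrac12g''(0)w_{i,k}\Bigr|.$$
The expression inside vanishes for quadratic polynomials. We may therefore restrict to $|g(x)|\le|x|^3/6$, and then to a countable family, so $R_{i,k}$ is measurable.

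**Lemma 2.5** *If $k$ is a power of 2, then*
$$[\![m_i]\!]_3\le C\Lambda^{1/3},\qquad[\![w_{i,k}]\!]_{3/2}\le Ck^{1/2-b}\Lambda^{2/3},\qquad[\![R_{i,k}]\!]_1\le Ck\Lambda.$$

*Proof* By scaling, let $\Lambda=1$. The first bound is (2.1), and it implies $[\![D_{i,k}]\!]_3\le C\sqrt k$. The second follows from Lemma 2.4 and the identity
$$E_iD_{i,k}^2=E_iS_{i,k}^2+2E_i(S_{i,k}S_{i+k,n})-2m_iE_iS_{i,k}+E_i(m_{i+k}-m_i)^2.$$

For the third, mark quantities with indices $(i,k)$ by one prime and those with indices $(i+k,k)$ by two. The martingale property gives $v_{i,2k}=v'+v''$ and $w_{i,2k}=w'+E_iw''$.

For $g\in\mathcal G$, the function $\bar g(y)=Eg(y+\sqrt{v''}Z)$ belongs to $\mathcal G$, as does every translate of $g$. Hence
$$\bigl|E_{i+k}\,g(D'+D'')-\bar g(D')-\tfrac12g''(D')w''\bigr|\le R'',$$
$$\bigl|E_i\bar g(D')-Eg(\sqrt{v'+v''}Z)-\tfrac12\bar g''(0)w'\bigr|\le R'.$$
Moreover, $|g''(D')-g''(0)|\le|D'|$ and $|\bar g''(0)-g''(0)|\le\sqrt{v''}\le\|D''\|_3$. Thus
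$$R_{i,2k}\le R'+E_iR''+E_i|D'w''|+\|D''\|_3|w'|.$$
Hölder's inequality gives $[\![R_{i,2k}]\!]_1\le2[\![R_{i,k}]\!]_1+Ck^{1-b}$. Also $[\![R_{i,1}]\!]_1\le C[\![D_{i,1}]\!]_3^3\le C$. Divide the recursion by $2k$ and sum over the powers of 2. □

**Lemma 2.6** *Fix $\varepsilon\in(0,1/2)$ and $B\ge1$, and put $\nu=\lceil2a/\varepsilon\rceil$. Let $r\ge1$, $q=\lceil r^{2-2\varepsilon}\rceil$, $j\in\mathbb Z$ and $t\in\mathbb R$. Suppose that $(j,\infty)$ contains $4\nu$ disjoint intervals, each made of three successive intervals $G,J,G'$ with $|G|=|G'|=q$ and*
$$|\chi_J(t)|\le Br^{-\varepsilon},\qquad|t|(\sigma_G+\sigma_{G'})\le Br^{-\varepsilon}.\tag{2.5}$$
*Then, with $C$ depending also on $B$,*
$$\Bigl|E_j\exp\Bigl(\mathrm it\sum_{i>j}X_i\Bigr)\Bigr|\le Cr^{-2a(1-\varepsilon)}\quad\text{a.s.}$$

*Proof* Write the factor belonging to the $l$th interval as $\alpha_l+\beta_l$, where
$$\alpha_l=e^{\mathrm itS_J},\qquad\beta_l=\alpha_l\bigl(e^{\mathrm it(S_G+S_{G'})}-1\bigr).$$
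Then $|\beta_l|\le2$, and both $|E\alpha_l|$ and $E|\beta_l|$ are at most $Br^{-\varepsilon}$. Expand the product into $2^{4\nu}$ terms.

Suppose that a term contains at least $2\nu$ factors $\alpha_l$. It does not involve the variables in the corresponding gaps $G,G'$. So it is a product of bounded factors that depend on successive sets of indices at distance greater than $q$, and each of these $\alpha_l$ is one of the factors. Apply Lemma 2.1 with $p=\infty$ repeatedly, starting from the right. The conditional expectation of the term is $O(r^{-2\nu\varepsilon}+\varphi(q))$.

Any other term contains at least $2\nu$ factors $\beta_l$. Keep the absolute values of the second, fourth, ..., $2\nu$th of them, and bound all other factors by constants. The retained factors are at distance greater than $q$ from each other and from $j$. The same argument gives $O(r^{-\nu\varepsilon}+\varphi(q))$.

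Since $\nu\varepsilon\ge2a$ and $\varphi(q)\le Ar^{-2a(1-\varepsilon)}$, the lemma follows. □

Fix an even $C^\infty$ characteristic function $\kappa$ supported in $[-1,1]$. The next lemma is the classical smoothing inequality combined with Fourier inversion.

**Lemma 2.7** (Bhattacharya and Ranga Rao [21], Section 12) *For $\sigma>0$ and every $r>0$,*
$$\Delta\le C\sup_x\Bigl|\int e^{-\mathrm itx}\,\frac{\chi(t)-\gamma(t)}{t}\,\kappa(rt)\,dt\Bigr|+\frac{Cr}{\sigma}.$$

## 3 Main results

**Theorem 3.1** *Under $(A_1)$, every $C^3$ function $g$ with a bounded third derivative satisfies*
$$|Eg(S)-Eg(\sigma Z)|\le C\|g'''\|_\infty\sum_{i=1}^nE|X_i|^3.$$
*In particular, for every interval $I$ and every $t$,*
$$|\chi_I(t)-\gamma_I(t)|\le C\Lambda_I|t|^3.\tag{3.1}$$

*Proof* Let $k\ge n$ be a power of 2. For the $k-n+1$ indices $i$ with $n-k\le i\le0$, the σ-field $\mathcal F_i$ is trivial, $D_{i,k}=S$ and $w_{i,k}=0$. By Lemma 2.5,
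$$(k-n+1)\sup_{g\in\mathcal G}|Eg(S)-Eg(\sigma Z)|\le Ck\Lambda.$$
Let $k\to\infty$. □

**Theorem 3.2** *Let $(A_1)$ and $(A_2)$ hold, and let $\sigma>0$. Then*
$$\sup_x|P(S\le\sigma x)-\Phi(x)|\le C\lambda/\sigma,$$
*where $C$ depends only on $a$ and $A$.*

*Proof* **Step 1: reduction.** Scale so that $\lambda=1$. Taking $I=\{i\}$ in $(A_2)$ gives $\|X_i\|_2\le1$. Form blocks from left to right, closing a block $I$ as soon as $\sigma_I\ge u$, where $u$ comes from Lemma 2.3. The last block may be incomplete.

Every subinterval $J$ of a block has $\sigma_J\le2u+2$. By $(A_2)$ and Lemma 2.2(ii), the block sums have bounded third moments. Rename these sums $X_1,\dots,X_N$. By Lemma 2.2(i) and Lemma 2.3, there is $n_0=n_0(a,A)$ such that

$$E|X_i|^3\le C,\qquad c|I|\le\sigma_I^2\le C|I|\quad\text{for }I\subset[1,N],\ |I|\ge n_0.\tag{3.2}$$

The total variance is at most $CN$, so the theorem is trivial if $N<n_0$. Otherwise, let $\Delta_m$ be the value of $\Delta$ for $X_1,\dots,X_m$, and put
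$$D=\max_{n_0\le m\le N}\sqrt m\,\Delta_m<\infty.$$
It suffices to show that $D\le C$.

Fix $\varepsilon\in(0,1/20)$ with $a(1-20\varepsilon)>1/2+\varepsilon$. This implies
$$(1+\varepsilon)(1+2\varepsilon)<2a(1-\varepsilon).\tag{3.3}$$
In the remaining steps we work with $X_1,\dots,X_n$ only, where $n\le N$ exceeds a large constant. By Lemma 2.2(iii), for each fixed $\eta>0$,
$$P(|S_I|>T)\le C|I|T^{-3}\quad\text{if }T\ge|I|^{1/2+\eta}.\tag{3.4}$$
With $H=(1+D)/\sqrt n$, the definition of $D$ and (3.2) give
$$\sup_xP(|S_{[1,m]}-x|\le T)\le CTH\quad\text{if }n/2\le m\le n,\ T\ge1.\tag{3.5}$$

**Step 2: low frequencies.** We show that
$$\int_0^{2n^{-1/2+\varepsilon}}\frac{|\chi(t)-\gamma(t)|}{t}\,dt\le Cn^{-1/2}.\tag{3.6}$$
The range $t\le n^{-1/2}$ is covered by (3.1). Let $n^{-1/2}\le t\le2n^{-1/2+\varepsilon}$, and take a power of 2 with $n\le k<2n$. By Lemma 2.5,
$$\sum_j\bigl(E|m_j|^3+n^{-3/4}E|w_{j,k}|^{3/2}+n^{-1}ER_{j,k}\bigr)\le Cn.$$
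Choose $j\in[n/3,2n/3]$ for which the summand is at most $C$. Put $U=S_{[1,j]}$ and $V=S_{(j,n]}$, and let $\chi_1,\gamma_1$ and $\chi_2,\gamma_2$ refer to these two intervals. Since $V=D_{j,k}+m_j$,
$$\bigl|E_je^{\mathrm itV}-e^{-v_{j,k}t^2/2}\bigr|\le t|m_j|+t^2|w_{j,k}|+2t^3R_{j,k}.$$
Hence $Y=E_je^{\mathrm itV}-\chi_2(t)$ satisfies $E|Y|\le Cnt^3$ and $|Y|\le2$.

Let $W$ be the sum of the last $q=\lfloor n^{1-20\varepsilon}\rfloor$ terms of $U$, and let $T=n^{1/2-5\varepsilon}$, so that $T\ge q^{1/2+5\varepsilon}$. We have
$$\chi-\chi_1\chi_2=E\bigl[e^{\mathrm it(U-W)}Y\bigr]+E\bigl[e^{\mathrm it(U-W)}(e^{\mathrm itW}-1)Y\bigr].$$
Apply Lemma 2.1 to the first term, and split the second according to whether $|W|\le T$. By (3.4),
$$|\chi-\chi_1\chi_2|\le C\bigl(q^{-a}+Tnt^4+qT^{-3}\bigr)\le Cn^{-1/2-\varepsilon}.$$
By (3.1) and (3.2),
$$|\chi_1\chi_2-\gamma_1\gamma_2|\le C\bigl(nt^3e^{-cnt^2}+n^2t^6\bigr).$$
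Finally, $|EUV|=|EUm_j|\le C\sqrt n$, so $|\gamma_1\gamma_2-\gamma|\le C\sqrt n\,t^2e^{-cnt^2}$. Together these bounds give
$$|\chi(t)-\gamma(t)|\le C\bigl(nt^3e^{-cnt^2}+n^{-1/2-\varepsilon}\bigr),$$
and integration over the remaining range proves (3.6).

**Step 3: one band of high frequencies.** Let $\psi(y)=\int e^{\mathrm isy}\beta(s)\,ds$, where $\beta$ is smooth and supported in $1/2\le|s|\le2$. Let $r$ be larger than a suitable constant and at most $n^{1/2-\varepsilon}$. We show that
$$\sup_x\bigl|E\psi((S-x)/r)\bigr|\le Cr^{-c}H.\tag{3.7}$$
Here $C$ also depends on bounds for $\beta$ and finitely many of its derivatives.

Put $k_l=4^l\lceil r^{2+2\varepsilon}\rceil$ and $T_l=k_l^{1/2+\varepsilon}$. Let $l^*$ be the largest $l$ with $k_l\le n/2$; it is nonnegative because $n$ is large. For $0\le l\le l^*$, write
$$S-x=V_l+U_l,\qquad V_l=S_{[1,n-k_l]}-x,\qquad U_l=S_{(n-k_l,n]}.$$
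We divide the sample space into three parts.

*The event $|V_0|\le2T_0$.* The last $k_0$ indices contain $4\nu$ intervals as in Lemma 2.6, with $|J|=\lceil r^{2+\varepsilon}\rceil$. For $1/(2r)\le|t|\le2/r$, (3.1) and (3.2) give
$$|\chi_J(t)|\le e^{-cr^\varepsilon}+Cr^{\varepsilon-1},\qquad|t|(\sigma_G+\sigma_{G'})\le Cr^{-\varepsilon}.$$
So Lemma 2.6 yields $|E_{n-k_0}e^{\mathrm itU_0}|\le Cr^{-2a(1-\varepsilon)}$. Since $V_0$ is $\mathcal F_{n-k_0}$-measurable, the same bound holds for $|E_{n-k_0}\psi((V_0+U_0)/r)|$. By (3.5) and (3.3), this event contributes at most
$$CT_0Hr^{-2a(1-\varepsilon)}\le Cr^{-c}H.$$

*The event $|V_0|>2T_0$, $|S-x|>T_0$.* We have $|\psi(y)|\le C|y|^{-p}$ for any fixed $p$, and $r^{1+\varepsilon}\le T_0\le Cr^2$. By (3.5), for $p$ large enough this event contributes at most
$$C\sum_{j\ge0}\Bigl(\frac{r}{2^jT_0}\Bigr)^p2^jT_0H\le Cr^{-1}H.$$

*The event $|V_0|>2T_0$, $|S-x|\le T_0$.* Here $|U_0|>T_0$. So either $|U_{l^*}|>T_{l^*}$, or there is $l<l^*$ with $|U_l|>T_l$ and $|U_{l+1}|\le T_{l+1}$. In the latter case $|V_{l+1}|\le2T_{l+1}$. The variables $V_{l+1}$ and $U_l$ are separated by $3k_l$ indices. By (3.4) and (3.5),
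$$\begin{aligned}P(|V_{l+1}|\le2T_{l+1},\ |U_l|>T_l)&\le P(|V_{l+1}|\le2T_{l+1})\bigl(P(|U_l|>T_l)+\varphi(3k_l)\bigr)\\&\le CH\bigl(k_l^{-2\varepsilon}+k_l^{1/2+\varepsilon-a}\bigr).\end{aligned}$$
These bounds add up to at most $Cr^{-c}H$. Since $k_{l^*}>n/8$, (3.4) also gives
$$P(|U_{l^*}|>T_{l^*})\le Cn^{-1/2-3\varepsilon}\le Cr^{-c}H.$$
As $\psi$ is bounded, (3.7) follows.

**Step 4: summation over the bands.** Let $r_0$ be a large constant, to be chosen below, and suppose that $n^{1/2-\varepsilon}\ge r_0$. Choose $r_1=2^Mr_0$, with $M$ a nonnegative integer, in $[n^{1/2-\varepsilon},2n^{1/2-\varepsilon})$. Let $\omega$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Then
$$\kappa(r_0t)=\kappa(r_0t)\omega(r_1t)+\sum_{r}\kappa(r_0t)\bigl(\omega(rt)-\omega(2rt)\bigr),$$
where $r$ runs over $r_0,2r_0,\dots,r_1/2$. Insert this into Lemma 2.7, applied with $r_0$.

The first term contributes $O(n^{-1/2})$ by (3.6). In the other terms, the total contribution of $\gamma$ is at most $C\int_{1/r_1}^\infty\gamma(t)t^{-1}dt=O(n^{-1/2})$. The contribution of $\chi$ to the term with index $r$ is $E\psi((S-x)/r)$, with
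$$\beta(s)=\kappa(r_0s/r)\,\frac{\omega(s)-\omega(2s)}{s}.$$
The derivatives of these functions are bounded uniformly in $r\ge r_0$. So (3.7) gives
$$\sqrt n\,\Delta_n\le Cr_0+Cr_0^{-c}(1+D),$$
with $C$ independent of $r_0$. Fix $r_0$ so that $Cr_0^{-c}\le1/2$. The values of $n$ that we have excluded are then bounded by a constant, and for them $\sqrt n\,\Delta_n\le\sqrt n\le C$. Taking the maximum over $n$, we obtain $D\le C+D/2$. □

**Corollary 3.1** *Let $\{X_i\}_{i\ge1}$ be strictly stationary and centered, with $E|X_1|^3<\infty$ and $\varphi(k)=O(k^{-a})$ for some $a>1/2$. If $\sigma_n^2=\operatorname{Var}(X_1+\dots+X_n)$ is unbounded, then*
$$\sup_x|P(X_1+\dots+X_n\le\sigma_nx)-\Phi(x)|=O(n^{-1/2}).$$

*Proof* Scale so that $\|X_1\|_2=1$, and choose $d$ with $\sigma_d\ge u$. Lemma 2.3 gives $\sigma_k\ge\lfloor k/d\rfloor^{1/2}-d$ for every $k$. Since $\Lambda_I\le|I|E|X_1|^3$, condition $(A_2)$ holds with $\lambda$ independent of $n$. Apply Theorem 3.2. □

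**Corollary 3.2** *Let the observations $\{\xi_i\}_{i\ge1}$ satisfy $\varphi(k)=O(k^{-a})$ for some $a>1/2$. Let $K$ be a bounded kernel and*
$$f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Bigl(\frac{x-\xi_i}{h_n}\Bigr).$$
*If $\liminf_nnh_n\operatorname{Var}f_n(x)>0$, then*
$$\sup_t\Bigl|P\Bigl(\frac{f_n(x)-Ef_n(x)}{\sqrt{\operatorname{Var}f_n(x)}}\le t\Bigr)-\Phi(t)\Bigr|=O\bigl((nh_n)^{-1/2}\bigr).$$

*Proof* The centered variables $K((x-\xi_i)/h_n)-EK((x-\xi_i)/h_n)$ satisfy $(A_2)$ with $\lambda=2\sup|K|$. Their sum has variance $(nh_n)^2\operatorname{Var}f_n(x)$. □

We now drop $(A_2)$ and ask what the Lyapunov ratio alone can give. Put
$$\theta=\frac{2a}{2a+1}.$$

**Theorem 3.3** *Let $(A_1)$ hold and let $\sigma>0$. For every $\theta'\in(0,\theta)$,*
$$\Delta\le CL^{\theta'},$$
*where $C$ depends only on $a$, $A$ and $\theta'$.*

*Proof* Scale so that $\sigma^2=\Lambda$, and call this number $N$. Then $L=N^{-1/2}$, and we may assume that $N$ is large.

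Form blocks from left to right, closing a block $I$ as soon as $\Lambda_I\ge1$ or $\sigma_I\ge u$. Every block satisfies $\sigma_I\le u+\Lambda_I^{1/3}$. At most $N$ blocks have $\Lambda_I\ge1$. By Lemma 2.2(i), the sum over these blocks and the incomplete last block has variance at most $CN$. So the sum over the remaining blocks also has variance at most $CN$. In the remaining blocks $\|X_i\|_2\le1$ and $\sigma_I\ge u$, so by Lemma 2.3 there are at most $CN$ of them.

Thus there are at most $CN$ block sums $Y_j$ in all, and
$$\sum_jEY_j^2\le CN,\qquad\sum_j(EY_j^2)^{3/2}\le CN.\tag{3.8}$$
As before, we extend the sequence $\{Y_j\}$ by zeros.

Fix a small $\varepsilon>0$ and put $r_0=N^{(1-\theta)/2}$. For $r_0\le r\le N^{1/2-\varepsilon}$, let
$$q=\lceil r^{2-2\varepsilon}\rceil,\qquad k=\lceil r^{2+\varepsilon}\rceil,\qquad v_i=\operatorname{Var}(Y_{i+1}+\dots+Y_{i+k}).$$
Here $k=o(N)$ uniformly in $r$, and at most $CN$ of the $v_i$ are nonzero. Apply Lemma 2.2(i) to the windows with $i$ in a fixed residue class modulo $k$, and add over the classes. This gives $\sum_iv_i\ge ckN$. The same lemma and (3.8) give $\sum_iv_i^{3/2}\le Ck^{3/2}N$. By Hölder's inequality, there is $c_1>0$ such that $v_i\ge c_1k$ for at least $c_1N$ indices $i$.

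By Markov's inequality, if $C_1$ is large, all but $c_1N/2$ of these indices have two further properties:

* the original variables in the window have third absolute moments adding up to at most $C_1k$;
* the sum of $EY_j^2$ over the $q$ positions on each side of the window is at most $C_1q$.

Since $k+2q=o(N)$, we can select $4\nu$ such indices at mutual distance at least $k+2q$. Apply (3.1) to the original variables in each selected window, and Lemma 2.2(i) to its two sides. This shows that (2.5) holds for $\{Y_j\}$ and $|t|=1/r$. Lemma 2.6 therefore gives
$$|\chi(t)|\le C|t|^{2a(1-\varepsilon)},\qquad N^{-1/2+\varepsilon}\le|t|\le1/r_0.$$
In this range $\gamma(t)\le\exp(-N^{2\varepsilon}/2)$, and for smaller $|t|$ we use (3.1). By Lemma 2.7,
$$\Delta\le C\bigl(N^{-1/2+3\varepsilon}+r_0^{-2a(1-\varepsilon)}+r_0N^{-1/2}\bigr)=C\bigl(L^{1-6\varepsilon}+L^{\theta(1-\varepsilon)}+L^\theta\bigr).$$
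Choose $\varepsilon$ small enough in terms of $\theta'$. □

**Theorem 3.4**

(i) *Let $A>0$ and $a>1/2$. For every large $m$ there is a finite sequence of centered, pairwise independent variables that satisfies $(A_1)$ and*
$$cm^{-1/2}\le L\le Cm^{-1/2},\qquad\Delta\ge cL^\theta.$$

(ii) *Let $\rho_1\ge\rho_2\ge\dots\ge0$. Consider all finite centered sequences with finite third moments, $\sigma>0$ and $\varphi(k)\le\rho_k$ for every $k$. The ratio $\Delta/L$ is bounded on this class if and only if $\rho_k=0$ for some $k$.*

*Proof* Both parts use the same construction. Let $\zeta$ have density proportional to $(\sin(x/6)/x)^6$. It is symmetric and has a finite third moment. Its characteristic function is nonnegative and vanishes outside $[-1,1]$, and hence is at most $e^{-ct^2}$.

Let $\beta$ be a smooth probability density supported in $(1,2)$, and put $\psi(x)=\int\beta(t)\sin(tx)\,dt$. Then $|\psi|\le1$, $\psi$ decreases rapidly, and
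$$E\psi(y+\zeta)=0\quad\text{for all }y,\qquad\int_0^\infty\psi(x)\,dx=\int\frac{\beta(t)}t\,dt>0.\tag{3.9}$$

Let $P_0$ be a product law on $\mathbb R^n$ under which each coordinate is either centered normal or a copy of $\zeta$. We require the last three coordinates to be copies of $\zeta$. For $0<\eta\le1$, define
$$dP=(1+\eta\psi(S))\,dP_0.$$
By (3.9), integrating out any one copy of $\zeta$ removes the perturbation. So $P$ is a probability measure with the same two-dimensional marginals as $P_0$. In particular, the variables are pairwise independent, and $\sigma$ and $L$ are the same under both laws.

*The distance $\Delta$.* Under $P_0$, a sum of coordinates with variance $V$ has a characteristic function between $\max(0,1-Vt^2/2)$ and $e^{-cVt^2}$. Its density $p$ is symmetric, and Fourier inversion gives
$$p(0)\ge cV^{-1/2},\qquad\|p\|_\infty\le CV^{-1/2},\qquad\|p'\|_\infty\le C/V.\tag{3.10}$$
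Take $p$ to be the density of $S$. For large $\sigma$, (3.9) and (3.10) give
$$\Delta\ge P(S>0)-\tfrac12=\eta\int_0^\infty\psi(x)p(x)\,dx\ge c\eta/\sigma.\tag{3.11}$$

*The mixing coefficients.* Let $j\ge1$ and $j+k\le n$. Put $G=(j,j+k)$ and $F=[j+k,n]$, and let $\psi_G(y)$ be the $P_0$-expectation of $\psi(y+S_G)$. The law of $X_1,\dots,X_j$ is unperturbed. So, given $\mathcal F_j$, the conditional density of $(X_i)_{i\in F}$ with respect to its law under $P_0$ is
$$1+\eta\psi_G(S_{[1,j]}+S_F).$$
If $G$ contains a copy of $\zeta$, then $\psi_G=0$. Otherwise
$$\psi_G(y)=\int\beta(t)e^{-\sigma_G^2t^2/2}\sin(ty)\,dt,$$
and two integrations by parts give $\int|\psi_G|\le Ce^{-\sigma_G^2/4}$. By (3.10), any two of the conditional laws are within $C\eta e^{-\sigma_G^2/4}/\sigma_F$ in total variation. The unconditional law is a mixture of them. Hence
$$\varphi(k)\le C\eta\max_j\ \sigma_F^{-1}e^{-\sigma_G^2/4},\tag{3.12}$$
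where the maximum is over those $j$ for which $G$ contains no copy of $\zeta$, and is zero if there are none. In particular, $\varphi(1)\le C\eta$.

(i) Take $m$ normal coordinates with variances $m^{\theta-1},(m-1)^{\theta-1},\dots,1$, in this order, followed by three copies of $\zeta$. Since $3(1-\theta)/2<1$,
$$\sigma^2\asymp m^\theta,\qquad\Lambda\asymp m^{1-3(1-\theta)/2},\qquad L\asymp m^{-1/2}.$$
Let $k\ge2$, and suppose that $G$ contains no copy of $\zeta$. If $F$ contains $l\ge0$ normal coordinates, then
$$\sigma_F^2\ge c(l+1)^\theta,\qquad\sigma_G^2\ge(k-1)(l+k)^{\theta-1}.$$
If $l<k$, then $e^{-\sigma_G^2/4}\le e^{-ck^\theta}\le Ck^{-a}$. If $l\ge k$, then
$$\sigma_F^{-1}e^{-\sigma_G^2/4}\le C\sigma_F^{-1}\sigma_G^{-2a}\le Ck^{-a}l^{a(1-\theta)-\theta/2}=Ck^{-a},$$
because $a(1-\theta)=\theta/2$. By (3.12), $(A_1)$ holds for a small $\eta$ that does not depend on $m$. Now (3.11) gives $\Delta\ge cm^{-\theta/2}\ge cL^\theta$.

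(ii) If $\rho_k=0$, the variables are $(k-1)$-dependent. For such variables $\Delta\le Ck^2L$ with an absolute constant; see [8] and [9, Theorem 2.6].

Suppose now that every $\rho_k$ is positive. Fix $\eta$ so small that (3.12) gives $\varphi(1)\le\rho_1$. For a given $q$, take $M$ groups, each consisting of $q$ normal coordinates with variance $q^{-2/3}$ followed by one copy of $\zeta$. After these groups, put $M\ge3$ further copies of $\zeta$.

By (3.12), $\varphi(k)=0$ for $k\ge q+2$, and $\varphi(k)\le CM^{-1/2}$ for $2\le k\le q+1$. Choose $M$ so large that $CM^{-1/2}\le\rho_{q+1}$. The sequence then belongs to the class. Since $\sigma^2\asymp Mq^{1/3}$ and $\Lambda\asymp M$, (3.11) gives
$$\Delta/L\ge c\eta\,\sigma^2/\Lambda\ge c\eta\,q^{1/3},$$
which is unbounded in $q$. □

**Remark 3.1** By Theorems 3.3 and 3.4(i), the supremum of $\Delta$ over all sequences with $(A_1)$ and $L\le\ell$ is $\ell^{\theta+o(1)}$ as $\ell\to0$. We have not proved the upper bound with $\theta'=\theta$. For $\rho_k=e^{-k}$, the last construction with $M\asymp e^{2q}$ gives $\Delta\ge cL(\log(1/L))^{1/3}$. All these examples satisfy $(A_2)$ with a bounded $\lambda$, so Theorem 3.2 gives their exact order $1/\sigma$.

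**Remark 3.2** Theorem 3.2 is false for $0<a<1/2$. Let $\psi$ be odd and bounded, with $EZ\psi(Z)=0$ and $E\psi(Z)\mathbf 1\{Z>0\}\ne0$. Multiply the law of $n$ independent standard normal variables by $1+\eta n^{-a}\psi(S/\sqrt n)$, with $\eta$ small. The variables remain centered and uncorrelated, and $(A_2)$ holds with $\lambda=2$. Also $\varphi(k)\le C\eta n^{-a}\le C\eta k^{-a}$ for $k<n$, and $\varphi(k)=0$ for $k\ge n$. But $\Delta\ge c\eta n^{-a}$. We make no claim for $a=1/2$.

**Remark 3.3** Corollary 3.2 applies under the hypotheses of Theorem 3.1 of Yang and Hu [3]. For their bandwidths, $h_n^{-1/2}\le cn^{8/69}$, it gives $O(n^{-53/138})$ or better in place of $O(n^{-1/6}\log n\log\log n)$. It also lowers the mixing exponent from $18/5$ to any $a>1/2$.
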